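\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\f}{\mathcal F}
\newcommand{\En}{\mathcal E_n}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\tols}{\stackrel{\mathcal L-(s)}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exa}[theo]{Example}

\begin{document}

\title{An elementary proof of the central limit theorem for the Hayashi--Yoshida estimator with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
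\maketitle

\begin{abstract}
Bibinger and Vetter proved a stable central limit theorem for the Hayashi--Yoshida estimator of an asynchronously observed It\^o semimartingale with jumps. We give a short and self-contained proof. One bilinear estimate reduces the theorem to deterministic step coefficients. In that case the estimation error is, given the jumps, a Gaussian polynomial of degree two, and its characteristic function yields the whole limit at once. No martingale limit theorem is used, and the result for continuous processes is proved along the way.\\[.2cm]
{\it Keywords}: asynchronous observations, Gaussian quadratic forms, jumps, quadratic covariation, stable convergence
\end{abstract}

\section{Introduction}

The error of realized variance has two leading parts when jumps are present. The Brownian component interacts with itself, and each jump interacts with the Brownian increment around it. For equidistant observations the resulting limit was found by \citet{JP} for L\'evy processes and by \citet{J} for It\^o semimartingales. When two processes are recorded at different times, realized covariance is replaced by the estimator of \citet{HY05}. Its asymptotic distribution for continuous paths is due to \citet{HY08,HY11}; see also \citet{B}. \citet{BV} joined these two lines of work in a stable central limit theorem which allows for both jumps and asynchronicity.

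Their proof follows \citet{J}. The process is localized and split into six parts, which leads to 21 types of products. The limit theorem for the continuous part is taken from the papers above, where it rests on a stable limit theorem for martingales. To obtain it jointly with the jump terms, one cuts out neighbourhoods of the large jumps, enlarges the filtration, and repeats the continuous proof under a conditional law. The other products are then estimated group by group. Later work on jumps under irregular sampling includes \citet{K}, \citet{MV}, the monograph of \citet{M} and \citet{G}. We know of no proof of the theorem which does without this machinery.

We replace it by two inequalities. The first says that the normalized error depends continuously on the coefficients of the process, uniformly in $n$. It handles localization, the small jumps and the discretization of the volatility together. We may therefore round the coefficients to step processes with countably many possible paths. As stable convergence can be checked event by event, only deterministic coefficients remain. The second inequality says that a Gaussian polynomial of degree two is almost normal if its quadratic part has small operator norm, \emph{whatever its linear part is}. Both the jump terms and the test variables for stable convergence enter the linear part only. So joint convergence and stability need no separate limit theorem.

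Several ingredients are known. The closest argument is that of \citet[Section 3.2]{DY}, who obtain asymptotic normality for continuous processes with deterministic volatility by diagonalizing the estimator as a Gaussian quadratic form. In the same setting, \citet{DjY} bound the operator norm of this form by the mesh and write its variance as an integral of local interval lengths. The asymptotic independence of quadratic and linear parts is an elementary case of a phenomenon found by \citet{PT}. The stochastic integral form of the error is used in \citet{HY11}, and the grouping by refresh times is from \citet{B}. Passing to random coefficients through step processes is a classical use of stable convergence; compare \citet{R} and \citet{CNP}. Our contribution is to show that these tools suffice for the full theorem, with random volatility and jumps of infinite variation.

Section \ref{sec:2} describes the model and the limit. Section \ref{sec:3} deals with deterministic step coefficients, and Section \ref{sec:4} contains the general theorem. All proofs are in the Appendix.

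\section{The model and the limiting variables}\label{sec:2}

\subsection{The HY-estimator and notation}

Let $(\Omega^0,\f^0,(\f^0_s),\PP^0)$ satisfy the usual conditions. Relative to this filtration, let $W$ be a two-dimensional Brownian motion and $\mu$ a Poisson random measure on $\R_+\times\R^2$ with compensator $\nu(ds,dz)=ds\,\lambda(dz)$, where $\lambda$ is $\sigma$-finite. Then $W$ and $\mu$ are independent \citep[Theorem II.6.3]{IW}. The process $X=(X^{(1)},X^{(2)})^\top$ is
\begin{align}\label{X}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\kappa(\delta)\,d(\mu-\nu)+\int_0^t\!\!\int(\delta-\kappa(\delta))\,d\mu .
\end{align}
Here $\delta=\delta(s,z)$ is predictable, and $\kappa$ is continuous, has compact support and equals the identity near zero. The volatility is
\[
\sigma_s=\begin{pmatrix}\sigma^{(1)}_s&0\\ \rho_s\sigma_s^{(2)}&\sqrt{1-\rho_s^2}\,\sigma^{(2)}_s\end{pmatrix},\qquad c_s=\sigma_s\sigma_s^\top .
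\]

\begin{ass}\label{coeff}
The adapted processes $b,\sigma^{(1)},\sigma^{(2)},\rho$ and $\delta(\cdot,z)$ have continuous paths. There is a bounded function $\gamma$ with $|\delta(s,z)|\le\gamma(z)$ and $\int(1\wedge\gamma^2)\,d\lambda<\infty$.
\end{ass}

At stage $n$, the component $X^{(l)}$ is observed at times $0=t_0^{(l)}<t_1^{(l)}<\cdots$, of which finitely many lie in $[0,1]$. As throughout \citet{BV}, sampling is exogenous: the times are defined on a second space $(\Omega^1,\f^1,\PP^1)$, and $(\Omega,\f,\PP)$ is the product of the two spaces. Put $I_i=(t^{(1)}_{i-1},t^{(1)}_i]$ and $J_j=(t^{(2)}_{j-1},t^{(2)}_j]$, and write $X^{(l)}(I)=\int1_I\,dX^{(l)}$ for the increment over an interval $I$. The HY-estimator is
\[
HY^n_t=\sum_{t_i^{(1)}\le t}\ \sum_{t_j^{(2)}\le t}X^{(1)}(I_i)\,X^{(2)}(J_j)\,1_{\{I_i\cap J_j\ne\emptyset\}},\qquad 0\le t\le1 .
\]

For all other purposes we cut both grids at $1$ and count $1$ as a grid point. Thus the intervals $I$ of the first grid partition $(0,1]$, and so do the intervals $J$ of the second. Let $\pi_n$ be the greatest length among them. Let $\tau_-^{(l)}(s)$ be the last point of grid $l$ in $[0,s]$ and $\tau^{(l)}_+(s)$ the first one in $[s,1]$.

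The refresh times are $T_0=0$ and $T_k=\max_{l}\min\{t_i^{(l)}:t_i^{(l)}>T_{k-1}\}$, until $1$ is reached. For $k\ge1$ set
\[
\Delta_k=T_k-T_{k-1},\qquad \Delta_k^{+,l}=\tau_+^{(l)}(T_k)-T_k,\qquad \Delta_k^{-,l}=T_{k-1}-\tau_-^{(l)}(T_{k-1}).
\]
The global behaviour of the scheme is described by
\begin{align*}
G_n(s)&=n\sum_{T_k\le s}\Delta_k^2,\qquad\qquad
H_n(s)=n\sum_{T_{k+1}\le s}\big(\Delta_k^{+,1}\Delta_{k+1}^{-,1}+\Delta_k^{+,2}\Delta_{k+1}^{-,2}\big),\\
F_n(s)&=n\sum_{T_{k+1}\le s}\Big(\Delta_k^{+,1}(\Delta_k+\Delta_k^{-,2})+\Delta_k^{+,2}(\Delta_k+\Delta_k^{-,1})+\Delta_{k+1}(\Delta_{k+1}^{-,1}+\Delta_{k+1}^{-,2})\Big).
\end{align*}
Its local behaviour at $s$ is described by five lengths. With $\overline\tau=\max_l\tau_+^{(l)}(s)$ and $\underline\tau=\min_l\tau_-^{(l)}(s)$, put
\[
Y_n(s)=n\Big(\overline\tau-\underline\tau,\ \ \tau_+^{(1)}(\tau_+^{(2)}(s))-\overline\tau,\ \ \underline\tau-\tau_-^{(1)}(\tau_-^{(2)}(s)),\ \ \tau_+^{(2)}(\tau_+^{(1)}(s))-\overline\tau,\ \ \underline\tau-\tau_-^{(2)}(\tau_-^{(1)}(s))\Big).
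\]
This is the vector $n(\mathcal R_n^1+\mathcal L_n^1,\mathcal R^2_n,\mathcal L^2_n,\mathcal R^3_n,\mathcal L^3_n)(s)$ of \citet{BV}.

\begin{ass}\label{scheme}
We have $\sqrt n\,\pi_n\toop0$, and the following two conditions hold.
\begin{itemize}
\item[(i)] $G_n,F_n,H_n$ converge pointwise in probability to continuously differentiable functions $G,F,H$ on $[0,1]$.
\item[(ii)] There is a probability kernel $\Phi$ from $[0,1]$ to $[0,\infty)^5$ such that, for $k=1,2$ and all bounded continuous $g,h_p$,
\[
\int_{[0,1]^k}g(x)\,\E\Big[\prod_{p=1}^kh_p(Y_n(x_p))\Big]dx\longrightarrow\int_{[0,1]^k}g(x)\prod_{p=1}^k\int h_p(y)\,\Phi(x_p,dy)\,dx .
\]
\end{itemize}
\end{ass}

\subsection{The limiting variables}

Let $(S_p)$ enumerate the jump times of $X$. On an extension of $(\Omega,\f,\PP)$ take a Brownian motion $W'$, standard normal variables $U_{p,j}$, and vectors $\eta_p$ with law $\Phi(S_p,\cdot)$, all independent given $\f$. The continuous part of the limit is
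\[
\mathcal V_t=\int_0^tv_s\,dW'_s,\qquad v_s^2=(G'+F')(s)\,c_s^{11}c_s^{22}+(G'+2H')(s)\,(c_s^{12})^2 .
\]
The part due to jumps is
\begin{align*}
\mathcal Z_t=\sum_{S_p\le t}\Big\{&\Delta X^{(1)}_{S_p}\sigma^{(2)}_{S_p}\big(\sqrt{\eta_{p,1}}\,U_{p,1}+\sqrt{\eta_{p,4}}\,U_{p,4}+\sqrt{\eta_{p,5}}\,U_{p,5}\big)\\
+\,&\Delta X^{(2)}_{S_p}\sigma^{(1)}_{S_p}\Big(\sqrt{\eta_{p,1}}\big(\rho_{S_p}U_{p,1}+(1-\rho_{S_p}^2)^{1/2}U_{p,6}\big)+\sqrt{\eta_{p,2}}\,U_{p,2}+\sqrt{\eta_{p,3}}\,U_{p,3}\Big)\Big\}.
\end{align*}
Convergence of this series is checked in Appendix \ref{appA}. Given $\f$ and $\eta_p$, its $p$-th term is centred normal with variance $q(c_{S_p},\Delta X_{S_p},\eta_p)$, where
\begin{align}\label{q}
q(c,x,y)=x_1^2c^{22}(y_1+y_4+y_5)+x_2^2c^{11}(y_1+y_2+y_3)+2x_1x_2c^{12}y_1 .
\end{align}
So the conditional law of $\mathcal V_t+\mathcal Z_t$ involves $\sigma$ only through $c$, and it is defined for non-triangular $\sigma$ as well.

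\section{The baseline case: deterministic step coefficients}\label{sec:3}

It is convenient to compensate all jumps and to regard the three coefficients as one object. Consider the separable Hilbert space $\mathbb H=\R^2\times\R^{2\times2}\times L^2(\lambda;\R^2)$, with norm $|\cdot|$. By a \emph{coefficient} we mean an adapted, left-continuous, $\mathbb H$-valued process $\theta_s=(\beta_s,\sigma_s,\delta(s,\cdot))$ on $(0,1]$, with $\delta$ predictable, such that the random variable $\|\theta\|=\sup_s|\theta_s|$ is finite. It defines the process
\begin{align}\label{Xtheta}
X_t=\int_0^t\beta_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta\,d(\mu-\nu).
\end{align}
We call $\theta$ \emph{elementary} if it is a deterministic step function of $s$ and $\delta(s,\cdot)$ vanishes outside a set of finite $\lambda$-measure.

\begin{theo}\label{base}
Let $X$ be given by \eqref{Xtheta} with an elementary coefficient, and let Assumption \ref{scheme} hold. Then for each $t\in[0,1]$ we have, $\f$-stably in law,
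\begin{align}\label{clt}
\sqrt n\,\big(HY^n_t-[X^{(1)},X^{(2)}]_t\big)\tols\mathcal V_t+\mathcal Z_t .
\end{align}
\end{theo}

Recall that $Z_n$ converges $\f$-stably to $Z$ if $\E[\Psi g(Z_n)]\to\E[\Psi g(Z)]$ for every bounded $\f$-measurable $\Psi$ and every bounded continuous $g$.

\section{Asymptotics in the general case}\label{sec:4}

Under Assumption \ref{coeff} we have $\gamma\in L^2(\lambda)$, and $|\delta-\kappa(\delta)|$ is bounded by a multiple of $\gamma^2$. Hence $X-X_0$ in \eqref{X} has the form \eqref{Xtheta} with $\beta=b+\int(\delta-\kappa(\delta))\,d\lambda$. By dominated convergence, $\theta$ has continuous paths in $\mathbb H$. This is all that we use of Assumption \ref{coeff}.

\begin{theo}[Bibinger and Vetter]\label{main}
Let $X$ be given by \eqref{X}, let Assumption \ref{coeff} hold, and let $t\in[0,1]$.
\begin{itemize}
\item[(a)] If $\pi_n\toop0$, then $HY_t^n\toop[X^{(1)},X^{(2)}]_t$.
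\item[(b)] Under Assumption \ref{scheme}, the $\f$-stable convergence \eqref{clt} holds.
\end{itemize}
\end{theo}

\begin{rem}
This is Theorem 4.4 of \citet{BV}, in the numbering of the arXiv version, with slightly weaker hypotheses. They require $\E[\pi_n^r]=o(n^{-\alpha})$ for all $r\ge1$ and $0<\alpha<r$, condition (ii) for all $k$, and a first moment for $\Phi$. They state stability with respect to $\f^0$. Our convention at time $1$ is harmless, since it changes $G_n,F_n,H_n$ by $O(n\pi_n^2)$ and $Y_n$ only within $2\pi_n$ of $1$.

The proof does not use the dimension of $W$ or of the mark $z$. For identical components and grids we get $F=H=0$, $v^2=2G'\sigma^4$ and $q=4x^2\sigma^2y_1$. These are the univariate limits in their Theorems 2.2 and 3.5.\qed
\end{rem}

We have corrected two misprints of the arXiv version. The centring in \eqref{clt} is missing there. Also, $H_n$ is printed with $\Delta_k^{-,l}$ in place of $\Delta_{k+1}^{-,l}$, although the text rightly attributes this term to the covariance of successive summands. The following example shows that the index $k+1$ is needed.

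\begin{exa}
Let $X^{(1)}=X^{(2)}$ be a standard Brownian motion. Observe the first component at the times $2j/n$ and the second at the times $j/n$ with $j\not\equiv2\pmod4$. Then $T_k=2k/n$, $G(s)=2s$, $F(s)=s$ and $H(s)=s/4$, and (ii) holds by periodicity. Each period of length $4/n$ adds to $nHY^n$ an independent copy of
\[
(\xi_1+\xi_2)(\xi_1+\xi_2+\xi_3)+(\xi_3+\xi_4)(\xi_2+\xi_3+\xi_4),
\]
where the $\xi_j$ are independent and standard normal. This has variance $22$, in agreement with $2G'+F'+2H'=22/4$. The unshifted index would give $H=0$ and the wrong value $5$.\qed
\end{exa}

\section*{Appendix}
\appendix

\section{Preliminaries and some notation}\label{appA}

We fix $t\in(0,1]$, the case $t=0$ being trivial, and $u\in\R$. Constants $K$ do not depend on $n$.

\paragraph{Reduction to deterministic grids.}
Let $\Lambda_n$ be the image of Lebesgue measure on $[0,1]$ under $s\mapsto(s,Y_n(s))$, and let $\Lambda(ds,dy)=ds\,\Phi(s,dy)$. By Assumption \ref{scheme}(ii), the mean of $\int g(s)h(y)\,d\Lambda_n$ tends to $\int g(s)h(y)\,d\Lambda$ and its variance tends to zero. Let $g$ and $h$ run through countable dense subsets of $C[0,1]$ and $C_0([0,\infty)^5)$. Every subsequence has a further subsequence along which all these integrals converge $\PP^1$-almost surely, together with $\sqrt n\pi_n$ and the values of the monotone functions $G_n,F_n,H_n$ at rational points. Along it, almost surely,
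\begin{align}\label{det}
\sqrt n\,\pi_n\to0,\qquad (G_n,F_n,H_n)\to(G,F,H)\ \text{pointwise},\qquad\Lambda_n\to\Lambda\ \text{weakly}.
\end{align}
By Fubini's theorem and dominated convergence, it suffices to prove \eqref{clt} for deterministic grids which satisfy \eqref{det}. Likewise, it suffices to prove consistency for deterministic grids with $\pi_n\to0$. \emph{From now on the grids are deterministic}, and $n$ may run through a subsequence.

\paragraph{The overlap set.}
The scheme enters the proof through the set
\[
D_n=\bigcup_{I\cap J\ne\emptyset}I\times J\ \subset\ \{(s,r):|s-r|\le2\pi_n\}.
\]
We write $D_n^\top$ for its reflection in the diagonal and $|\cdot|$ for length or area. The sections $\hat J(s)=\{r:(s,r)\in D_n\}$ and $\hat I(s)=\{r:(r,s)\in D_n\}$ are intervals containing $s$. If $s$ is not a grid point, then $\hat J(s)$ has endpoints $\tau_\pm^{(2)}(\tau_\pm^{(1)}(s))$ and $\hat I(s)$ has endpoints $\tau_\pm^{(1)}(\tau_\pm^{(2)}(s))$. Both contain $(\underline\tau,\overline\tau]$, one of them starts at $\underline\tau$, and one of them ends at $\overline\tau$. Hence, with $y=Y_n(s)$,
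\begin{align}\label{sections}
n|\hat J(s)|=y_1+y_4+y_5,\qquad n|\hat I(s)|=y_1+y_2+y_3,\qquad n|\hat I(s)\cap\hat J(s)|=y_1 .
\end{align}

\begin{prop}\label{area}
Under \eqref{det} we have, for step functions $g$ and $h$,
\[
n\iint_{D_n}g(s)h(r)\,ds\,dr\to\int_0^1gh\,d(G+F),\qquad n\iint_{D_n\cap D_n^\top}g(s)h(r)\,ds\,dr\to\int_0^1gh\,d(G+2H).
\]
\end{prop}

\begin{proof}
By bilinearity we may take $g=1_{(0,x]}$ and $h=1_{(0,x']}$. Replacing $x$ and $x'$ by their minimum changes the double integrals by $O(\pi_n^2)$, so we may take $x=x'$.

Let $R_k=(T_{k-1},T_k]$, and let $A_k^l=(T_{k-1}-\Delta_k^{-,l},T_k+\Delta_k^{+,l}]$ be the union of the intervals of grid $l$ which meet $R_k$. Every refresh interval contains a point of each grid, so $A_k^l\subset R_{k-1}\cup R_k\cup R_{k+1}$. Every $T_k$ is a point of some grid, so $\Delta_k^{+,1}\Delta_k^{+,2}=\Delta_k^{-,1}\Delta_k^{-,2}=0$, and each non-empty $I\cap J$ lies in a single $R_k$. Finally, $R_k$ lies within one interval of one of the grids. So if $I$ and $J$ both meet $R_k$, then they overlap inside $R_k$. It follows that $D_n$ is the disjoint union of the rectangles $A_k^1\times A_k^2$. Their areas are
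\[
\Delta_k^2+\Delta_k^{+,1}(\Delta_k+\Delta_k^{-,2})+\Delta_k^{+,2}(\Delta_k+\Delta_k^{-,1})+\Delta_k(\Delta_k^{-,1}+\Delta_k^{-,2}).
\]
The $k$-th rectangle meets the reflection of the $m$-th in a set whose area is symmetric in $k,m$ and equals
\[
|A_k^1\cap A_m^2|\,|A_k^2\cap A_m^1|=\begin{cases}\Delta_k^2,&m=k,\\ \Delta_k^{+,1}\Delta_{k+1}^{-,1}+\Delta_k^{+,2}\Delta_{k+1}^{-,2},&m=k+1,\\0,&m\ge k+2.\end{cases}
\]
Indeed, $A_k^1\cap A_k^2=R_k$. For $m>k$ suppose, by symmetry, that $T_k$ is in the first grid. Then $A_k^1$ ends at $T_k$, so the first factor vanishes for $m\ge k+2$. For $m=k+1$ the two factors are $\Delta^{-,2}_{k+1}$ and $\Delta_k^{+,2}$, while $\Delta_k^{+,1}=0$.

Rectangles with $T_{k+1}\le x$ lie in $(0,x]^2$, and only boundedly many others meet this square. Each has area $O(\pi_n^2)$. So the two expressions in the claim equal $(G_n+F_n)(x)$ and $(G_n+2H_n)(x)$, up to $O(n\pi_n^2)$.
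\end{proof}

In particular, \eqref{det} and \eqref{sections} imply
\begin{align}\label{moment}
n|D_n|\le K,\qquad \int|y|\,d\Lambda\le\liminf_n\int|y|\,d\Lambda_n\le\liminf_n2n|D_n|<\infty .
\end{align}

\paragraph{The bilinear estimate.}
For processes $X,\bar X$ of the form \eqref{Xtheta}, with coefficients $\theta,\bar\theta$, put
\[
\En(X,\bar X)=\sum_{I\cap J\ne\emptyset}X^{(1)}(I)\,\bar X^{(2)}(J)-[X^{(1)},\bar X^{(2)}]_1 .
\]
If $\|\theta\|\le a$ for a constant $a$, then the Cauchy--Schwarz inequality and the It\^o isometry give, for predictable $\zeta$,
\begin{align}\label{iso}
\E\Big[\Big(\int_0^1\zeta_s\,dX_s^{(l)}\Big)^2\Big]\le2a^2\int_0^1\E[\zeta_s^2]\,ds .
\end{align}

\begin{prop}\label{bilinear}
For all coefficients $\theta,\bar\theta$ and all constants $a,\bar a\ge0$,
\[
\E\big[\En(X,\bar X)^2\,1_{\{\|\theta\|\le a,\ \|\bar\theta\|\le\bar a\}}\big]\le8a^2\bar a^2|D_n| .
\]
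\end{prop}

\begin{proof}
Stop $X$ at $\inf\{s:|\theta_s|>a\}$. This changes nothing on $\{\|\theta\|\le a\}$, and by left-continuity the stopped process has a coefficient bounded by $a$. Doing the same for $\bar X$, we may assume that both bounds hold everywhere. Integrate each product $X^{(1)}(I)\bar X^{(2)}(J)$ by parts. The brackets add up to $[X^{(1)},\bar X^{(2)}]_1$, because the sets $I\cap J$ partition $(0,1]$. Thus
\[
\En(X,\bar X)=\int_0^1\bar X^{(2)}\big(\hat J(s)\cap(0,s)\big)\,dX^{(1)}_s+\int_0^1X^{(1)}\big(\hat I(s)\cap(0,s)\big)\,d\bar X^{(2)}_s .
\]
Apply \eqref{iso} to each integral, and then to its integrand. The two second moments are at most $4a^2\bar a^2$ times the areas of $D_n\cap\{r<s\}$ and $D_n\cap\{s<r\}$, respectively.
\end{proof}

\paragraph{What has to be proved.}
We stop $X$ at $t$, that is, we set $\theta_s=0$ for $s>t$. Then
\begin{align}\label{end}
HY_t^n-[X^{(1)},X^{(2)}]_t=\En(X,X)+O_p(\pi_n).
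\end{align}
Indeed, the two sums differ only in pairs for which $I$ or $J$ contains $t$. These terms telescope to at most two products of increments over intervals of length at most $3\pi_n$. Each such increment is $O_p(\pi_n^{1/2})$, by \eqref{iso} and the stopping argument above.

For any coefficient $\theta$ define
\begin{align*}
e_n(\theta)&=\exp\big(\ii u\sqrt n\,\En(X,X)\big),\\
\phi(\theta)&=\exp\Big(-\frac{u^2}2\int_0^1v_s^2\,ds\Big)\prod_{(s,z)}\int\exp\Big(-\frac{u^2}2q(c_s,\delta(s,z),y)\Big)\Phi(s,dy),
\end{align*}
where the product runs over the atoms of $\mu$ with $s\le1$. Given $\f$, the terms of $\mathcal Z_t$ are independent and centred. The sum of their variances is the $\mu$-integral of $\int q(c_s,\delta(s,z),y)\Phi(s,dy)$. It is almost surely finite, since by \eqref{moment} its compensator is at most $K\|\theta\|^4$. So the series $\mathcal Z_t$ converges, and $\phi(\theta)=\E[e^{\ii u(\mathcal V_t+\mathcal Z_t)}\mid\f]$.

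By \eqref{end} and L\'evy's continuity theorem, applied under the measures $\Psi\,d\PP$ with $\Psi\ge0$, the convergence \eqref{clt} follows once we show, for our arbitrary $u$, that
\begin{align}\label{goal}
\E[\Psi e_n(\theta)]\longrightarrow\E[\Psi\phi(\theta)]\quad\text{for every bounded $\f^0$-measurable }\Psi .
\end{align}

\section{Proof of Theorem \ref{base}}\label{appB}

We begin with the Gaussian inequality.

\begin{prop}\label{gauss}
Let $\xi$ be standard normal in $\R^d$, let $A$ be a symmetric matrix and $w\in\R^d$. Then $P=\xi^\top A\xi-\tr A+w^\top\xi$ satisfies
\[
\big|\E[e^{\ii P}]-e^{-\Var(P)/2}\big|\le4\|A\|_{\rm op}.
\]
\end{prop}

\begin{proof}
We may assume $\alpha=\|A\|_{\rm op}\le1/2$ and, after a rotation, $A=\operatorname{diag}(a_j)$. Then $V=\Var(P)=\sum_j(2a_j^2+w_j^2)$. The one-dimensional Gaussian integral gives $\E[e^{\ii P}]=e^{-\zeta}$ with
\[
\zeta=\sum_j\Big(\ii a_j+\frac12\log(1-2\ii a_j)+\frac{w_j^2/2}{1-2\ii a_j}\Big)=\sum_j\Big(\int_0^{a_j}\frac{2x\,dx}{1-2\ii x}+\frac{w_j^2/2}{1-2\ii a_j}\Big).
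\]
So $\zeta$ is $V/2$ times an average of numbers $(1-2\ii x)^{-1}$ with $|x|\le\alpha$. Each of these lies within $2\alpha$ of $1$ and has real part at least $1/2$. Hence $|\zeta-V/2|\le\alpha V$ and $\operatorname{Re}\zeta\ge V/4$. This gives $|e^{-\zeta}-e^{-V/2}|\le\alpha Ve^{-V/4}\le4\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{base}]
We prove \eqref{goal} for every elementary $\theta$. The variables $e_n(\theta)$ and $\phi(\theta)$ are bounded by $1$ and are functions of $(W,\mu)$ on $[0,1]$. It is therefore enough to let $\Psi$ run through a total subset of the $L^2$-space of such functions. We take
\[
\Psi=\exp\big(\ii W(h)+\ii\mu(f)\big),\qquad W(h)=\int_0^1h_s^\top dW_s,\qquad\mu(f)=\int f\,d\mu .
\]
Here $h$ is an $\R^2$-valued step function, and $f$ is a real linear combination of indicators of sets $(x,x']\times\Gamma'$ with $x'\le1$ and $\lambda(\Gamma')<\infty$. These variables are total by uniqueness of Fourier transforms.

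Choose $\Gamma$ with $\lambda(\Gamma)<\infty$ such that $\delta$ and $f$ vanish for $z\notin\Gamma$. Let $(s_p,z_p)$ be the finitely many atoms of $\mu$ in $(0,1]\times\Gamma$, and put $\delta_p=\delta(s_p,z_p)$. Then $X=B+C+N$, where $B$ is deterministic and Lipschitz, $C=\int\sigma\,dW$, and $N_s=\sum_{s_p\le s}\delta_p$.

The drift is negligible. Indeed, $\En(B,X)=\int_0^1B^{(1)}(\hat I(s))\,dX_s^{(2)}$ has an integrand bounded by $K\pi_n$, so it is $O_p(\pi_n)$ by \eqref{iso}. The same holds for $\En(X-B,B)$. Next, almost surely the $s_p$ are distinct and avoid all grid points and all steps of $\sigma$. For large $n$, the windows $[s_p-2\pi_n,s_p+2\pi_n]$ are then disjoint and $\sigma$ is constant on each. In particular $\En(N,N)=0$ for large $n$. Therefore $\sqrt n\,\En(X,X)=Q_n+L_n+o_p(1)$, where
\[
Q_n=\sqrt n\,\En(C,C),\qquad L_n=\sqrt n\sum_p\Big(\delta_p^{(1)}C^{(2)}(\hat J(s_p))+\delta_p^{(2)}C^{(1)}(\hat I(s_p))\Big).
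\]
We condition on $\mu$ and apply Proposition \ref{gauss} to $P_n=uQ_n+uL_n+W(h)$.

\medskip\noindent$\bullet$ \emph{The operator norm.} Take the partition generated by both grids and the steps of $\sigma$ and $h$, and let $\xi$ collect the standardized increments of $W$ over it. Then $uL_n+W(h)$ is linear in $\xi$. Since $\E[C^{(1)}(I)C^{(2)}(J)]=\int_{I\cap J}c_s^{12}ds$, the variable $Q_n$ is centred. So $Q_n=\xi^\top A_n\xi-\tr A_n$ with $A_n$ symmetric. Let $\dot w$ be the derivative of the linear interpolation of $W$ along the partition, so that $\int_0^1|\dot w_s|^2ds=|\xi|^2$. For every value of $\xi$,
\begin{align*}
|\xi^\top A_n\xi|&=\sqrt n\,\Big|\iint_{D_n}(\sigma_s\dot w_s)^{(1)}(\sigma_r\dot w_r)^{(2)}\,ds\,dr\Big|\\
&\le K\sqrt n\iint_{|s-r|\le2\pi_n}\big(|\dot w_s|^2+|\dot w_r|^2\big)\,ds\,dr\le K\sqrt n\,\pi_n|\xi|^2 .
\end{align*}
Hence $\|A_n\|_{\rm op}\to0$.

\medskip\noindent$\bullet$ \emph{The variance.} By the formula for Gaussian fourth moments, the covariance of $C^{(1)}(I)C^{(2)}(J)$ and $C^{(1)}(I')C^{(2)}(J')$ is
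\[
\int_{I\cap I'}c^{11}_s\,ds\int_{J\cap J'}c^{22}_r\,dr+\int_{I\cap J'}c^{12}_s\,ds\int_{J\cap I'}c^{12}_r\,dr .
\]
Summing over overlapping pairs $(I,J)$ and $(I',J')$ and using Proposition \ref{area}, we get
\[
\Var(Q_n)=n\iint_{D_n}c_s^{11}c_r^{22}\,ds\,dr+n\iint_{D_n\cap D_n^\top}c_s^{12}c_r^{12}\,ds\,dr\longrightarrow\int_0^1v_s^2\,ds .
\]
For large $n$ the terms of $L_n$ belong to disjoint windows, so \eqref{q} and \eqref{sections} give
\[
\Var(L_n\mid\mu)=\sum_pq(c_{s_p},\delta_p,Y_n(s_p)).
\]
The conditional covariance of $L_n$ and $W(h)$ is $O(\sqrt n\pi_n)$, since $h$ is bounded. Finally, $Q_n$ is uncorrelated with every linear function of $\xi$.

\medskip\noindent$\bullet$ \emph{The limit.} Put
\[
\chi=\exp\Big(-\frac12\int_0^1\big(u^2v_s^2+|h_s|^2\big)ds\Big),\qquad\psi(s,z,y)=\exp\Big(\ii f(s,z)-\frac{u^2}2q(c_s,\delta(s,z),y)\Big).
\]
By Proposition \ref{gauss} and the last two steps, almost surely
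\[
e^{\ii\mu(f)}\,\E[e^{\ii P_n}\mid\mu]-\chi\prod_p\psi(s_p,z_p,Y_n(s_p))\longrightarrow0 .
\]
Now take expectations. The exponential formula for Poisson measures states that $\E\prod_pg(s_p,z_p)=\exp\int_0^1\int_\Gamma(g-1)\,d\lambda\,ds$ for bounded measurable $g$. It gives
\[
\E[\Psi e_n(\theta)]=\chi\exp\Big(\int\!\!\int_\Gamma\big(\psi(s,z,y)-1\big)\,\lambda(dz)\,\Lambda_n(ds,dy)\Big)+o(1).
\]
The inner integral is bounded, and it is continuous in $(s,y)$ except at finitely many values of $s$. By \eqref{det}, the right-hand side converges to the same expression with $\Lambda$ in place of $\Lambda_n$. By the exponential formula again, and by the independence of $W$ and $\mu$, this limit equals
\[
\chi\,\E\Big[\prod_p\int\psi(s_p,z_p,y)\,\Phi(s_p,dy)\Big]=\E[\Psi\phi(\theta)].\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}

Part (a) follows from \eqref{end} and Proposition \ref{bilinear}, because $|D_n|\le4\pi_n$ and $\|\theta\|<\infty$. For part (b) we first show that both sides of \eqref{goal} are continuous in $\theta$.

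\begin{prop}\label{cont}
Assume \eqref{det}. For coefficients $\theta,\bar\theta$ and constants $a\ge1$, $\varepsilon>0$, let $\Omega_*=\{\|\theta\|\le a,\ \|\bar\theta\|\le a,\ \|\theta-\bar\theta\|\le\varepsilon\}$. Then
\[
\E\Big[1_{\Omega_*}\big(|e_n(\theta)-e_n(\bar\theta)|+|\phi(\theta)-\phi(\bar\theta)|\big)\Big]\le Ka^3\varepsilon ,
\]
where $K$ depends only on $u$ and the sequence of grids.
\end{prop}

\begin{proof}
For the first term, write
\[
\En(X,X)-\En(\bar X,\bar X)=\En(X-\bar X,X)+\En(\bar X,X-\bar X)
\]
and use Proposition \ref{bilinear} together with $n|D_n|\le K$.

For the second, abbreviate $q=q(c_s,\delta(s,z),y)$, and define $\bar q,\bar v$ from $\bar\theta$. All factors of $\phi$ lie in $[0,1]$, so
\[
|\phi(\theta)-\phi(\bar\theta)|\le\frac{u^2}2\int_0^1|v_s^2-\bar v_s^2|\,ds+\frac{u^2}2\int_0^1\!\!\int\!\!\int|q-\bar q|\,\Phi(s,dy)\,\mu(ds,dz).
\]
On $\Omega_*$ we may restrict both integrals to the predictable set where $|\theta_s|,|\bar\theta_s|\le a$ and $|\theta_s-\bar\theta_s|\le\varepsilon$. Now $v^2$ is a quartic form in $\sigma$ with bounded coefficients, while $q$ is quadratic in $\sigma$, quadratic in $\delta$ and linear in $y$. On that set we therefore have $|v_s^2-\bar v_s^2|\le Ka^3\varepsilon$ and, by the Cauchy--Schwarz inequality, $\int|q-\bar q|\,\lambda(dz)\le Ka^3\varepsilon|y|$. Take expectations, replace $\mu$ by its compensator, and use \eqref{moment}.
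\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix a dense sequence in $\mathbb H$ whose third components vanish outside sets of finite $\lambda$-measure. For $s\in((k-1)t/m,kt/m]$ and $k=1,\dots,m$, let $\theta^m_s$ be the first member of this sequence within distance $1/m$ of $\theta_{(k-1)t/m}$. Put $\theta_s^m=0$ for $s>t$. Then $\theta^m$ is a coefficient. Since $\theta$ is uniformly continuous on $[0,t]$, we have $\|\theta^m-\theta\|\to0$ on every path.

The process $\theta^m$ has countably many possible paths $\vartheta$, and each is an elementary coefficient. On the event $\{\theta^m=\vartheta\}$, the processes defined by $\theta^m$ and $\vartheta$ coincide almost surely. To see this, stop their difference when its coefficient first leaves zero. Hence, for $|\Psi|\le1$,
\[
\E\big[\Psi\big(e_n(\theta^m)-\phi(\theta^m)\big)\big]=\sum_\vartheta\E\big[\Psi1_{\{\theta^m=\vartheta\}}\big(e_n(\vartheta)-\phi(\vartheta)\big)\big].
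\]
Each term tends to zero by Appendix \ref{appB}, applied with the test variable $\Psi1_{\{\theta^m=\vartheta\}}$. We do not condition on this event, so its dependence on $W$ and $\mu$ does no harm. The terms are dominated by $2\PP(\theta^m=\vartheta)$, and so \eqref{goal} holds for $\theta^m$.

Let $\Omega_m$ be the event in Proposition \ref{cont} for $\bar\theta=\theta^m$. We obtain
\[
\limsup_{n\to\infty}\big|\E[\Psi(e_n(\theta)-\phi(\theta))]\big|\le Ka^3\varepsilon+3\PP(\Omega_m^c),
\]
and $\limsup_m\PP(\Omega_m^c)\le\PP(\|\theta\|\ge a)$. Let $m\to\infty$, then $\varepsilon\to0$, and then $a\to\infty$. This proves \eqref{goal}, and with it the theorem.
\end{proof}

\end{document}
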